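\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{url}

\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{rem}{Remark}[section]
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\tth}{\tilde{\theta}}

\title{\textbf{A Short Stability and Tracking Proof for a Discrete-Time Least-Squares Adaptive Control Scheme}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the signal boundedness and state tracking theorem of Zhao and Tao for a discrete-time least-squares adaptive controller, in which the plant can be matched to a stable reference model with a bounded input. The proof examines a limit point of the parameter error. This constant vector commutes with the regressor filter, so that no swapping lemma, operator bounds or small gain theorem are needed. Under the original assumptions, the proof covers the adaptive law with parameter projection in the metric of the inverse adaptation gain. It covers the law without projection when the estimated input gain stays nonsingular and either its inverse is bounded or the input matrix has full column rank. Examples show that boundedness can fail with componentwise projection, or when both of the last two conditions are dropped.
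\end{abstract}

\begin{quote}
\textbf{Key words}: Adaptive state tracking, least squares, parameter projection, stability analysis.
\end{quote}

\section{Introduction}

An adaptive state tracking controller makes the whole state of an uncertain plant follow that of a reference model. In continuous time, one quadratic Lyapunov function yields both the design and its analysis \cite{t03}. In discrete time, the usual quadratic function controls only the parameter error, and the plant state needs a separate argument.

In \cite{t23}, Tao designs discrete-time gradient schemes whose regressors are filtered by the reference model. In \cite{zt24}, Zhao and Tao design a least-squares scheme for the same error model. Their main result, \cite[Theorem 3.1]{zt24}, states that the closed-loop signals are bounded and the tracking error tends to zero. Its proof, modeled on \cite{t23}, is the only one for this scheme that we know of. It derives $L^2$ properties of a normalized error and of the parameter increments, applies a swapping lemma to each filter entry, dominates the resulting terms by nonnegative operators, and invokes a small gain theorem. Tracking is then deduced from boundedness.

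Shorter arguments are known when the adaptive law is driven by an unfiltered, one-step prediction error. They include the key technical lemma of \cite{grc80}, \cite{gs84} and the state feedback analyses in \cite{fa22}, \cite{bm26}. Applying them to the scheme of \cite{zt24} requires an additional estimate, since a time-varying parameter does not commute with a filter. The work closest to our method is the analysis of least-squares self-tuning regulators in \cite{bbc90}, \cite{k90}, \cite{bc96}; see also \cite{r21}. It uses the fact that a least-squares parameter error can survive only in directions which the data do not excite. We borrow this idea, and observe that it also removes the difficulty caused by the filter.

This paper contributes:
\begin{itemize}
\item A self-contained proof of the theorem of \cite{zt24} in three steps: the Cauchy--Schwarz inequality, a convergent subsequence, and a scalar contraction. It holds under the assumptions of \cite{zt24}, for arbitrary initial states, with the standard weighted projection for least squares.
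\item A treatment, by the same proof, of the law without projection whenever the control is defined at all times. The bound on the inverse of the estimated input gain, used in \cite{zt24}, may be replaced by full column rank of the input matrix.
\item Two examples which explain the conditions on the projection and on the estimated gain.
\end{itemize}

Section \ref{sec:problem} recalls the control problem and the scheme. Section \ref{sec:analysis} contains the whole proof of the theorem, and Section \ref{sec:examples} gives the examples.

\section{Problem Statement and Background}
\label{sec:problem}

This section states the problem in Section \ref{sec:plant}, writes the scheme of \cite{zt24} in matrix form in Section \ref{sec:scheme}, and identifies the issues for its analysis in Section \ref{sec:issues}. We write $|\cdot|$ for the Euclidean norm and its induced matrix norm, and $L^2$ for the square summable sequences.

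\subsection{Adaptive State Tracking Control Problem}
\label{sec:plant}

\textbf{Plant and reference model}. For $t=0,1,\ldots$, let
\begin{equation}
x(t+1)=Ax(t)+Bu(t),\qquad x_m(t+1)=A_mx_m(t)+B_mr(t),
\label{plant}
\end{equation}
with $x,x_m\in\mathbb{R}^n$ and $u,r\in\mathbb{R}^m$. The state $x$ is measured, while $A$ and $B$ are unknown.

\medskip
\textbf{Control objective}. The controller should keep every signal in the loop bounded and drive $e(t)=x(t)-x_m(t)$ to zero, under the assumptions of \cite{zt24}:
\begin{description}
\item[Assumption (A1):] The spectral radius of $A_m$ is less than one.
\item[Assumption (A2):] $\sup_t|r(t)|<\infty$.
\item[Assumption (A3):] $A+BK_1^{*T}=A_m$ and $BK_2^*=B_m$ for some $K_1^*$ and some nonsingular $K_2^*$.
\item[Assumption (A4):] $K_2^*$ is diagonal, and its diagonal entries $k_{2j}^*$ have known signs.
\item[Assumption (A5):] Numbers $k_{2j}^b\geq|k_{2j}^*|$, $j=1,\ldots,m$, are available.
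\end{description}

\subsection{The Least-Squares Control Scheme}
\label{sec:scheme}

\textbf{Parameterization}. Put $\Theta_2^*=K_2^{*-1}$ and $\Theta_1^*=K_1^*\Theta_2^{*T}$, with estimates $\Theta_1(t)$ and $\Theta_2(t)=\diag\{\theta_{21}(t),\ldots,\theta_{2m}(t)\}$. The vector $\theta(t)\in\mathbb{R}^{m(n+1)}$ lists, for $j=1,\ldots,m$, the $j$th column of $\Theta_1(t)$ followed by $\theta_{2j}(t)$. Define $\theta^*$ in the same way, and set
\[
\tth(t)=\theta(t)-\theta^*,\qquad \omega_j(t)=[-x^T(t),u_j(t)]^T,\qquad \Phi(t)=\diag\{\omega_1(t),\ldots,\omega_m(t)\}.
\]
Thus $\Phi$ is an $m(n+1)\times m$ matrix and $\Phi^T\theta=\Theta_2u-\Theta_1^Tx$. By (A3), the plant is
\begin{equation}
x(t+1)=A_mx(t)+B_m\Phi^T(t)\theta^*.
\label{param}
\end{equation}

\textbf{Control law}. The input is
\begin{equation}
u(t)=\Theta_2^{-1}(t)\big(\Theta_1^T(t)x(t)+r(t)\big),\quad\text{so that}\quad \Phi^T(t)\theta(t)=r(t).
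\label{control}
\end{equation}

\textbf{Estimation error}. With $W_m(z)=(zI-A_m)^{-1}B_m$, the scheme uses the regressor $Z^T=W_m(z)[\Phi^T]$, the auxiliary signal $\nu=W_m(z)[\Phi^T\theta]$ and a state estimate $\hat{x}$ to form an estimation error $\epsilon$:
\begin{align}
Z^T(t+1)&=A_mZ^T(t)+B_m\Phi^T(t),\label{filter}\\
\nu(t+1)&=A_m\nu(t)+B_m\Phi^T(t)\theta(t),\label{nu}\\
\hat{x}(t+1)&=A_m\hat{x}(t)+B_m\Phi^T(t)\theta(t),\label{xhat}\\
\epsilon(t)&=\hat{x}(t)-x(t)+Z^T(t)\theta(t)-\nu(t).\label{eps}
\end{align}
The formulas of \cite{zt24} correspond to $Z(0)=0$, $\nu(0)=0$ and $\hat{x}(0)=x(0)=x_m(0)$. Here these five initial states are arbitrary.

\medskip
\textbf{Adaptive law}. Given $\theta(0)$, $\kappa>0$ and $P(-1)=P_0=P_0^T>0$, the update is
\begin{equation}
\begin{aligned}
\theta(t+1)&=\theta(t)+g(t)+f(t),\qquad g(t)=-P(t-1)Z(t)N^{-1}(t)\epsilon(t),\\
N(t)&=\kappa I+Z^T(t)P(t-1)Z(t),\\
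P(t)&=P(t-1)-P(t-1)Z(t)N^{-1}(t)Z^T(t)P(t-1).
\end{aligned}
\label{law}
\end{equation}
The gain $P(t)$ stays positive definite, as checked in Section \ref{sec:errors}. The term $f(t)$ is a projection signal, of which we require only the usual inequality
\begin{equation}
\tth^T(t+1)P^{-1}(t)f(t)\leq0.
\label{admissible}
\end{equation}
The law displayed in \cite{zt24} is the case $f=0$.

\medskip
\textbf{Parameter projection}. The proof in \cite{zt24} uses a bound on $\Theta_2^{-1}(t)$. For this bound it appeals to parameter projection, referring to \cite{t03}, \cite{t23} for the form of the projection. We use the standard form for least squares \cite{gs84}; see also \cite{zzg21}. By (A4) and (A5), the closed convex set
\[
\Omega=\{\theta:\ \sign[k_{2j}^*]\,\theta_{2j}\geq1/k_{2j}^b,\ j=1,\ldots,m\}
\]
is known and contains $\theta^*$. Choose
\begin{equation}
\theta(0)\in\Omega,\qquad f(t)=\arg\min\{f^TP^{-1}(t)f:\ \theta(t)+g(t)+f\in\Omega\}.
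\label{projection}
\end{equation}
Moving $\theta(t+1)$ toward $\theta^*$ keeps it in $\Omega$, so the derivative of the cost in this direction is nonnegative. This is \eqref{admissible}. Moreover, $\theta(t)\in\Omega$ gives $|\Theta_2^{-1}(t)|\leq\max_jk_{2j}^b$ for all $t$.

\subsection{Technical Issues}
\label{sec:issues}

\textbf{\textit{Issue I: The filtered regressor}}. Up to decaying terms, the adaptive law sees the error $W_m(z)[\Phi^T]\,\tth$, while the tracking error is $-W_m(z)[\Phi^T\tth]$. Most of the analysis in \cite{zt24} serves to estimate the effect of moving $\tth(t)$ through the filter. We shall move only a constant vector through it, for which there is nothing to estimate.

\medskip
\textbf{\textit{Issue II: The estimated input gain}}. The control law divides by $\theta_{2j}(t)$. A complete statement must therefore say what is required of $\Theta_2(t)$ when $f=0$, and which projections are allowed otherwise. Theorem \ref{thm:main} does both.

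\section{Stability and Tracking Analysis}
\label{sec:analysis}

This section derives the error equations in Section \ref{sec:errors}, two properties of the adaptive law in Section \ref{sec:lawprop}, and the theorem in Section \ref{sec:main}. Throughout, (A1)--(A4) and \eqref{admissible} hold, and the control \eqref{control} is defined for all $t$.

\subsection{Parameterized Error Equations}
\label{sec:errors}

\textbf{Tracking and estimation errors}. From \eqref{plant}--\eqref{control},
\begin{equation}
e(t+1)=A_me(t)-B_m\Phi^T(t)\tth(t).
\label{track}
\end{equation}
From \eqref{eps}, $\epsilon=Z^T\tth+\eta$ with $\eta=(\hat{x}-\nu)+(Z^T\theta^*-x)$. Equations \eqref{param} and \eqref{filter}--\eqref{xhat} give $\eta(t+1)=A_m\eta(t)$, so $\eta$ decays exponentially.

\medskip
\textbf{Parameter error}. Suppose that $P(t-1)>0$, and let $R=P^{-1}(t-1)+\kappa^{-1}Z(t)Z^T(t)$. Then $RP(t-1)Z(t)=\kappa^{-1}Z(t)N(t)$, and \eqref{law} gives $RP(t)=I$ and $Rg(t)=-\kappa^{-1}Z(t)\epsilon(t)$. By induction, $P^{-1}(t)=R>0$ at every step, and
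\begin{equation}
P^{-1}(t)\big(\tth(t+1)-f(t)\big)=P^{-1}(t-1)\tth(t)-\kappa^{-1}Z(t)\eta(t).
\label{information}
\end{equation}
We measure parameter vectors in the norms
\begin{equation}
\|v\|_t^2=v^TP^{-1}(t-1)v=v^TP_0^{-1}v+\frac{1}{\kappa}\sum_{\tau=0}^{t-1}|Z^T(\tau)v|^2,
\label{norms}
\end{equation}
which are nondecreasing in $t$.

\subsection{Adaptive Law Properties}
\label{sec:lawprop}

The first property is the classical least-squares bound \cite{gs84}, with which the analysis in \cite{zt24} also begins.

\begin{lem}
\label{lem:bound}
The number $C=\sup_t\|\tth(t)\|_t$ is finite. In particular, $\theta(t)$ is bounded.
\end{lem}

\begin{proof}
Let $a=\tth(t+1)$. Multiplying \eqref{information} by $a^T$ and using \eqref{admissible}, we get
\begin{equation}
\|a\|_{t+1}^2\leq a^TP^{-1}(t-1)\tth(t)-\kappa^{-1}a^TZ(t)\eta(t).
\label{onestep}
\end{equation}
Both $\|a\|_t$ and $\kappa^{-1/2}|Z^T(t)a|$ are at most $\|a\|_{t+1}$. The Cauchy--Schwarz inequality therefore gives
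\[
\|\tth(t+1)\|_{t+1}\leq\|\tth(t)\|_t+\kappa^{-1/2}|\eta(t)|.
\]
Since $\eta$ is summable, $C<\infty$. Finally, $\|\tth(t)\|_0\leq\|\tth(t)\|_t\leq C$.
\end{proof}

The second property settles Issue I: the forcing term in \eqref{track} is small relative to the unfiltered regressor.

\begin{lem}
\label{lem:small}
As $t\to\infty$,
\[
\delta(t)=\frac{|B_m\Phi^T(t)\tth(t)|}{1+|\Phi(t)|}\longrightarrow0.
\]
\end{lem}

\begin{proof}
Since $\tth$ is bounded, there are times $t_k\to\infty$ along which $\delta(t_k)\to\limsup_t\delta(t)$ and $\tth(t_k)$ converges to some vector $v$. Fix $t$. Once $t_k\geq t$, we have $\|\tth(t_k)\|_t\leq\|\tth(t_k)\|_{t_k}\leq C$, and hence $\|v\|_t\leq C$. As $t$ is arbitrary, \eqref{norms} shows that $Z^Tv\in L^2$. By \eqref{filter},
\[
B_m\Phi^T(t)v=Z^T(t+1)v-A_mZ^T(t)v\longrightarrow0.
\]
Consequently $\delta(t_k)\leq|B_m\Phi^T(t_k)v|+|B_m|\,|\tth(t_k)-v|\to0$.
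\end{proof}

\subsection{Adaptive Control System Properties}
\label{sec:main}

\begin{thm}
\label{thm:main}
Under Assumptions (A1)--(A5), the controller \eqref{control} with the adaptive law \eqref{law} and the projection \eqref{projection} has the following properties for all initial states: the closed-loop signals $x,u,\hat{x},\nu,Z,\epsilon,\theta,P,N,g,f$ are bounded, and
\[
\lim_{t\to\infty}\big(x(t)-x_m(t)\big)=0.
\]
More generally, these conclusions hold under (A1)--(A4) for any $f$ satisfying \eqref{admissible}, including $f=0$, provided that $\Theta_2(t)$ is nonsingular for all $t$ and either
\begin{itemize}
\item[(a)] $\Theta_2^{-1}(t)$ is bounded, or
\item[(b)] $B_m$ has full column rank.
\end{itemize}
\end{thm}

\begin{proof}
The projection \eqref{projection} ensures \eqref{admissible} and (a), so it suffices to prove the general statement. For some constant $c_1$,
\begin{equation}
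|u(t)|\leq c_1\big(1+|x(t)|+|x(t+1)|\big).
\label{input}
\end{equation}
In case (a), this follows from \eqref{control}, as $\theta$ and $r$ are bounded. In case (b), it follows from $Bu(t)=x(t+1)-Ax(t)$, as $B=B_m\Theta_2^*$ has a left inverse.

By (A1), $|y|_*=\sum_{k\geq0}|A_m^ky|$ is a norm on $\mathbb{R}^n$. It is equivalent to $|\cdot|$, so $|A_my|_*=|y|_*-|y|\leq\rho|y|_*$ for some $\rho\in[0,1)$. Let $s(t)=|e(t)|_*$. Since $x_m$ is bounded and $|\Phi|\leq|x|+|u|$, equations \eqref{track} and \eqref{input} give a constant $c$ such that
\[
s(t+1)\leq\rho s(t)+c\,\delta(t)\big(1+s(t)+s(t+1)\big).
\]
Fix $\rho_1\in(\rho,1)$. By Lemma \ref{lem:small}, for all large $t$ we may solve for $s(t+1)$ to obtain
\[
s(t+1)\leq\rho_1s(t)+2c\,\delta(t).
\]
Iteration gives $\limsup_ts(t)\leq2c(1-\rho_1)^{-1}\sup_{t\geq T}\delta(t)$ for every large $T$. Hence $e(t)\to0$.

It follows that $x$ is bounded, and by \eqref{input} so are $u$ and $\Phi$. The stable filters \eqref{filter}--\eqref{xhat} have bounded inputs, so $Z$, $\nu$, $\hat{x}$ and $\epsilon$ are bounded. Since $0<P(t)\leq P_0$ and $N(t)\geq\kappa I$, the remaining signals in \eqref{law} are bounded too.
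\end{proof}

\begin{rem}
Lemma \ref{lem:small} takes the place of the normalized error and parameter increment estimates, the swapping lemma and the operator bounds in \cite{zt24}. It needs neither convergence of $\theta(t)$ nor a decomposition into excited and unexcited subspaces. It does rely on the accumulated sum in \eqref{norms}, so, unlike the operator method, it does not cover the gradient laws of \cite{t23}. The final contraction step is standard (compare \cite{fa22}), and bounding the input through the plant equation, as in case (b), goes back to \cite{grc80}.
\end{rem}

The proof in \cite{zt24} also yields a square summable tracking error, although this is not part of its theorem. The Appendix recovers this fact.

\begin{cor}
\label{cor:l2}
Under either set of hypotheses of Theorem \ref{thm:main}, $x-x_m\in L^2$.
\end{cor}

\section{Example Study}
\label{sec:examples}

This section returns to Issue II. Both examples satisfy (A1)--(A5), and neither is used in the proof above. In both, $\kappa=1$, $Z(0)=0$, $\nu(0)=0$ and $\hat{x}(0)=x(0)=x_m(0)$, so that $\eta=0$.

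\subsection{Componentwise Projection}

For gradient laws with suitable diagonal gain blocks, one may project by resetting each $\theta_{2j}$ to its bound whenever it crosses that bound. For the law \eqref{law}, this rule cannot replace \eqref{projection}, even if $P_0=I$.

\medskip
\textbf{System and initial values}. Take $n=m=1$, $A=-6$, $B=2$, $A_m=0$, $B_m=1$ and $k_{21}^b=1$. Then $\theta^*=[6,2]^T$ and the constraint is $\theta_{21}\geq1$. Let $P_0=I$, $\theta(0)=[-1,4]^T$, $x(0)=1$, $r(0)=5$, $r(1)=-36$, and $r(t)=0$ for $t\geq2$.

\medskip
\textbf{System response}. We find $u(0)=1$, $x(1)=-4$, $u(1)=-8$, $Z(1)=[-1,1]^T$, $\epsilon(1)=9$ and $N(1)=3$. With $h=[-1,2]^T$, it follows that the relations
\begin{equation}
\theta(t)=[2,1]^T,\qquad Z(t)=x(t-1)h,\qquad P(t-1)h=[0,\lambda_t]^T,\quad\lambda_t>0,
\label{stuck}
\end{equation}
hold at $t=2$, with $\lambda_2=1$. If they hold at time $t$, then $\epsilon(t)=2x(t-1)$ and
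\[
g(t)=-[0,\ 2\lambda_tx^2(t-1)/N(t)]^T.
\]
The reset cancels this update. Also $u(t)=2x(t)$ and $P(t)h=P(t-1)h/N(t)$, so \eqref{stuck} holds at $t+1$. Thus $x(t+1)=-2x(t)$ for all $t\geq1$, and $|x(t)|=2^{t+1}$ is unbounded.

For an example with $m>1$, append a decoupled copy of the plant with zero initial state, zero reference input and exact initial parameters. It stays at rest and does not affect the first copy.

\subsection{A Gain Estimate Tending to Zero}

For $f=0$, nonsingularity of $\Theta_2(t)$ does not suffice when both (a) and (b) fail.

\medskip
\textbf{System and initial values}. Take $n=1$, $m=2$, $A=A_m=0$ and $B=B_m=[1,0]$, with $\Theta_1^*=0$ and $\Theta_2^*=I$. Let $x(0)=0$, $\Theta_1(0)=0$ and $\Theta_2(0)=\diag\{2,1\}$. Put
\[
Q_k=\begin{bmatrix}k+2&-1\\-1&1\end{bmatrix}.
\]
Let $P_0^{-1}$ consist of two uncoupled blocks: $I$ for the entries of $\Theta_1$, and $Q_0$ for $(\theta_{21},\theta_{22})$. With $k=\lfloor t/2\rfloor$, set $r_2(t)=1$, $r_1(t)=(k+2)/(k+1)$ for even $t$, and $r_1(t)=0$ for odd $t$.

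\medskip
\textbf{System response}. We claim that
\[
\Theta_1(t)=0,\qquad \Theta_2(t)=\frac{1}{k+1}\diag\{k+2,1\}.
\]
If this holds before time $t$, then the pair $(x,u_1)$ has alternated between $(0,1)$ and $(1,0)$. The blocks of $P^{-1}(t-1)$ therefore remain uncoupled, and the second one is $Q_k$. By \eqref{information}, $P^{-1}(t-1)\tth(t)=P_0^{-1}\tth(0)$, and solving this equation gives the claim at time $t$. Hence $u_2(t)=k+1$ is unbounded.

\section{Conclusions}

This paper has derived the boundedness and tracking theorem of \cite{zt24} from a single estimate on the adaptive law, the bound on the weighted parameter error. By that bound, every limit point of the parameter error gives a square summable filter output, and the tracking error then obeys a contraction with a vanishing perturbation. The argument applies under the original assumptions with weighted projection, and without projection under the conditions of Theorem \ref{thm:main}. It uses compactness and gives no explicit bound on the transient response.

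\section*{Appendix: Proof of Corollary \ref{cor:l2}}

Let $\Delta(t)=\theta(t+1)-\theta(t)$. Writing the two inner products in \eqref{onestep} in terms of squared norms gives
\[
\|\tth(t+1)\|_{t+1}^2+\|\Delta(t)\|_t^2+\kappa^{-1}|Z^T(t)\tth(t+1)+\eta(t)|^2
\leq\|\tth(t)\|_t^2+\kappa^{-1}|\eta(t)|^2.
\]
Summing over $t$ shows that $\Delta(t)$ and $Z^T(t)\tth(t+1)$ belong to $L^2$. Since $Z$ is bounded by Theorem \ref{thm:main}, so do
\[
Z^T(t)\tth(t)=Z^T(t)\big(\tth(t+1)-\Delta(t)\big)
\]
and, in turn,
\[
Z^T(t+1)\tth(t)=Z^T(t+1)\big(\tth(t+1)-\Delta(t)\big).
\]
By \eqref{filter}, $B_m\Phi^T\tth\in L^2$. The exponentially stable system \eqref{track} thus has an $L^2$ input, and $e\in L^2$. \hfill$\square$

\end{document}
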